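\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tra}{tra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Semidefinite Programming with Non-Averaged PDMM:\\ Cone Curvature in Place of Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study what the generalised primal-dual method of multipliers (GPDMM) computes when it is run on a semidefinite program without operator averaging. The cost is then linear, and the primal iterates can oscillate forever. For the max-cut relaxation they do so, from an open set of initialisations, on every positively weighted graph of diameter at least three. We prove that the algorithm solves the problem nevertheless. Its cone reflection splits a matrix into a positive and a negative semidefinite part. For almost every semidefinite program with a primal-dual solution, the mean of the last two positive parts converges to the solution, at every node of every connected network, for every step size and every initialisation. The same is true for classical Peaceman-Rachford splitting, whereas the statement for GPDMM fails for almost every linear program. For max-cut no genericity is needed: the mean of the last four positive parts, rescaled to unit diagonal, is asymptotically optimal for all weights. Under strict complementarity we obtain summable errors globally and geometric decay locally.
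\end{abstract}

\section{Introduction}

Many tasks in signal processing and combinatorial optimisation lead to a semidefinite program (SDP) whose data are spread over a network. Operator splitting suits such problems, since it needs only local eigenvalue decompositions and messages between neighbours. One method of this kind is the primal-dual method of multipliers (PDMM) \cite{zha:18}, which is Peaceman-Rachford splitting applied to a lifted dual problem \cite{she:19}. Heusdens and Zhang extended it to linear inequalities \cite{heu:23} and then to cone constraints \cite{heu:24}. The latter algorithm, GPDMM, enforces a cone constraint by a reflection. They prove primal convergence when the subdifferential of the cost is uniformly monotone.

A hypothesis of this type has accompanied Peaceman-Rachford splitting since the work of Lions and Mercier \cite{lio:79}. The sufficient conditions collected in \cite[Section 6.4.2]{com:24} are uniform monotonicity on bounded sets and a fixed-point set with nonempty interior. In their absence one usually averages. Averaging the whole trajectory gives an $\mathcal{O}(1/k)$ rate \cite{dav:16,zha:18}. Averaging the operator gives Douglas-Rachford splitting, or the alternating direction method of multipliers (ADMM). For ADMM on SDPs, Kang, Jiang and Yang \cite{kan:26} proved local linear convergence under strict complementarity, by an analysis that singles out the off-diagonal block of the iterate; see \cite{din:26} for conic programs. These results do not cover the non-averaged iteration, and there is reason to expect that it fails. On subspaces and locally polyhedral problems, Douglas-Rachford iterates spiral at angles given by principal angles \cite{bau:14,poo:20}, and without averaging the spiral becomes a rotation.

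The main application in \cite{heu:24}, the max-cut relaxation, falls into this gap. Its convergence is deduced there from \cite[Proposition 1]{heu:24}, but a linear cost does not satisfy the hypothesis of that proposition. We therefore ask whether the curvature of the semidefinite cone can supply what the cost does not.

\subsection{Main contribution}

The answer is negative for the primal variables, but positive for a by-product of the cone reflection. At iteration $k$, node $i$ projects a matrix onto the negative semidefinite cone. Let $cU_i^{(k)}\succeq0$ be the remainder, where $c$ is the step size. We prove the following for synchronous, non-averaged GPDMM.
\begin{itemize}
\item For almost every SDP with a primal-dual solution, $\frac12(U_i^{(k)}+U_i^{(k-1)})$ converges to the solution from every initialisation (Proposition~\ref{prop:generic}). We identify the only obstruction to asymptotic optimality (Proposition~\ref{prop:crit}), and the convergence result carries over to classical Peaceman-Rachford splitting (Proposition~\ref{prop:pr}).
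\item For every max-cut instance, the mean of the last four $U_i^{(k)}$, rescaled to unit diagonal, approaches the solution set (Proposition~\ref{prop:maxcut}), although the primal variables need not converge (Proposition~\ref{prop:fail}).
\item Under strict complementarity, the squared error in the first case and the optimality gap in the second are summable, and locally they decay geometrically (Propositions~\ref{prop:rate} and~\ref{prop:maxcut}).
\end{itemize}
The iteration is left unchanged and no extra communication is needed. To our knowledge, these are the first results that recover the solution of an SDP from a fixed number of non-averaged Peaceman-Rachford iterates.

\subsection{Organisation of the paper}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:probl} states the problem and the algorithm. Section~\ref{sec:limit} determines the limit orbits. Convergence and rates are treated in Sections~\ref{sec:conv} and~\ref{sec:rate}, and max-cut in Section~\ref{sec:maxcut}. Section~\ref{sec:concl} concludes.

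\section{Preliminaries}
\label{sec:pre}

\subsection{Notations}

We equip the space $S^n$ of real symmetric matrices, of dimension $\nu=n(n+1)/2$, with $\ip{X}{Y}=\tra(XY)$ and the Frobenius norm. For $U,\Lambda\succeq0$ we have $\ip{U}{\Lambda}\geq0$, with equality if and only if their ranges are orthogonal. Every $\sigma\in S^n$ can be written uniquely as $\sigma_+-\sigma_-$ with $\sigma_\pm\succeq0$ and $\ip{\sigma_+}{\sigma_-}=0$, and $\sigma_\pm$ are Lipschitz functions of $\sigma$. For a subspace $E\subseteq\R^n$, we write $P_E$ for its orthogonal projection matrix and $S(E)=\{X\in S^n\,|\,\ran X\subseteq E\}$.

The network $G=(\V,\E)$ is connected and has $N\geq2$ nodes. Node $i$ has neighbours $\Ni$, and $\delta_i=|\Ni|+1$. For an array $X=(X_i^{(k)})$ of matrices or scalars, indexed by nodes and time, we define the wave operator
\[
(\Box X)_i^{(k)}=\frac{\delta_i}{2}\big(X_i^{(k+1)}+X_i^{(k-1)}\big)-\sum_{j\in\Ni}X_j^{(k)}.
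\]
It fixes constant arrays and commutes with every linear map on $S^n$. An identity written without indices holds for all $i$ and $k$.

\subsection{Orbits of nonexpansive operators}

The following is a discrete-time form of a classical result of Dafermos and Slemrod \cite{daf:73}.

\begin{lemma}
\label{lem:orbit}
Let $T$ be a nonexpansive operator on a Euclidean space that has a fixed point, and let $z^{(k)}=T^kz^{(0)}$. There is a bounded two-sided orbit $(w^{(k)})_{k\in\mathbb{Z}}$ of $T$ with $\|z^{(k)}-w^{(k)}\|\to0$ and the following property. If $\phi\geq0$ is continuous and $\liminf_{l\to\infty} l^{-1}\sum_{k=0}^{l-1}\phi(w^{(k)})=0$, then $\phi(w^{(k)})=0$ for all $k\in\mathbb{Z}$.
\end{lemma}
\begin{proof}
The sequence $(z^{(k)})$ is bounded, so its set $\Omega$ of cluster points is compact, $T\Omega=\Omega$ and $\dist(z^{(k)},\Omega)\to0$. Choose $w_j\in\Omega$ such that $T^jw_j$ is a point of $\Omega$ nearest to $z^{(j)}$, and let $w$ be a cluster point of $(w_j)$. For $k\geq j$,
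\[
\|z^{(k)}-T^kw\|\leq\dist(z^{(j)},\Omega)+\|w_j-w\|.
\]
Hence $w^{(k)}=T^kw$, extended backwards within $\Omega$, satisfies the first claim.

For fixed $h$ the sequence $\|z^{(k+h)}-z^{(k)}\|$ is nonincreasing, so $\|T^hu-u\|$ has the same value for all $u\in\Omega$. Given $\eta>0$, choose $J$ such that every $w^{(k)}$, $k\geq0$, is within $\eta$ of some $w^{(j)}$ with $0\leq j\leq J$. For $k\geq J$, the integer $h=k-j$ then satisfies $\|T^hu-u\|\leq\eta$ on $\Omega$. The orbit therefore returns to every neighbourhood of each of its points with bounded gaps. If $\phi$ is positive at one of these points, the $\liminf$ is positive.
\end{proof}
We call $(w^{(k)})$ a \emph{limit orbit}.

\section{Problem Setting}
\label{sec:probl}

Let $C_i,H_1,\ldots,H_m\in S^n$, $b\in\R^m$ and $C=\sum_{i\in\V}C_i$. We consider
\begin{equation}
\begin{array}{ll}
\text{minimise}&\displaystyle\sum_{i\in\V}\ip{C_i}{X_i}\\[3mm]
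\text{subject to}&(\forall i\in\V)\quad X_i\succeq0,\quad \ip{H_\ell}{X_i}=b_\ell,\ \ \ell=1,\ldots,m,\\[1mm]
&(\forall\{i,j\}\in\E)\quad X_i=X_j.
\end{array}
\label{eq:sdp}
\end{equation}
Let $\cL$ be the span of $H_1,\ldots,H_m$ and $\Pi$ the orthogonal projection onto $\cL$. We write the affine constraints as $\Pi X=H_0$. Throughout we assume that there is a primal-dual solution, that is, a pair with
\begin{equation}
X^*\succeq0,\quad\Lambda^*\succeq0,\quad\Pi X^*=H_0,\quad C-\Lambda^*\in\cL,\quad\ip{X^*}{\Lambda^*}=0.
\label{eq:kkt}
\end{equation}
The primal solutions are then the feasible $X$ with $\ip{X}{\Lambda^*}=0$. The dual solutions are the $\Lambda\succeq0$ with $C-\Lambda\in\cL$ and $\ip{X^*}{\Lambda}=0$. We take $X^*$ and $\Lambda^*$ of maximal rank and set
\[
E=\ran X^*,\quad F=\ran\Lambda^*,\quad\cP X=P_EXP_E,\quad\cQ X=P_FXP_F.
\]
Then $E\perp F$ and, by convexity, $E$ and $F$ contain the ranges of all primal and all dual solutions, respectively. The primal solution set is
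\[
\cX=\{X\in S(E)\,|\,X\succeq0,\ \Pi X=H_0\},
\]
which is a singleton if and only if $S(E)\cap\cL^\perp=\{0\}$. \emph{Strict complementarity} means $E\oplus F=\R^n$. We assume it only where stated.

We implement \eqref{eq:sdp} as prescribed in \cite{heu:24}. The affine constraints enter the local minimisation, and $X_i\succeq0$ is placed on an edge to a dummy node $i'$. On network edges we have $A_{ij}=-A_{ji}=\pm I$, and we absorb this sign into the auxiliary variable $Z_{i|j}$. With step size $c>0$, \cite[Algorithm 1]{heu:24} becomes
\begin{subequations}
\label{eq:it}
\begin{gather}
\Pi X_i^{(k)}=H_0,\qquad C_i+\sum_{j\in\Ni\cup\{i'\}}Z_{i|j}^{(k)}+c\delta_iX_i^{(k)}\in\cL,\label{eq:a}\\
(\forall j\in\Ni)\quad Z_{i|j}^{(k+1)}=-Z_{j|i}^{(k)}-2cX_j^{(k)},\label{eq:b}\\
\sigma_i^{(k)}:=Z_{i|i'}^{(k)}+Z_{i'|i}^{(k)}+2cX_i^{(k)}=cU_i^{(k)}-2\Lambda_i^{(k)},\label{eq:c}\\
Z_{i|i'}^{(k+1)}=Z_{i'|i}^{(k)}-cU_i^{(k)},\qquad Z_{i'|i}^{(k+1)}=-Z_{i'|i}^{(k)}-2\Lambda_i^{(k)},\label{eq:d}
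\end{gather}
\end{subequations}
together with
\begin{equation}
U_i^{(k)}\succeq0,\quad\Lambda_i^{(k)}\succeq0,\quad\ip{U_i^{(k)}}{\Lambda_i^{(k)}}=0.
\label{eq:cone}
\end{equation}
Here \eqref{eq:a} is the optimality condition of the primal update. By \eqref{eq:c} and \eqref{eq:cone}, $-2\Lambda_i$ is the projection of $\sigma_i$ onto the polar cone, and \eqref{eq:d} is the cone reflection. We collect the auxiliary variables in $z$ and write $z^{(k+1)}=Tz^{(k)}$. The matrices $X_i,\sigma_i$ are affine functions of $z$, and $U_i,\Lambda_i$ are Lipschitz functions of $z$.

\begin{lemma}
\label{lem:energy}
$T$ has a fixed point $z^*$ at which $X_i=U_i=X^*$ and $\Lambda_i=\Lambda^*/N$. For any two states $z,z'$,
\begin{equation}
\|z-z'\|^2-\|Tz-Tz'\|^2=4c\sum_{i\in\V}\big(\ip{U_i}{\Lambda_i'}+\ip{U_i'}{\Lambda_i}\big).
\label{eq:energy}
\end{equation}
\end{lemma}
\begin{proof}
Since $G$ is connected and $C-\Lambda^*\in\cL$, there is a flow $J_{ij}=-J_{ji}\in S^n$ with $C_i-\Lambda^*/N+\sum_{j\in\Ni}J_{ij}\in\cL$ for all $i$. Then $Z_{i|j}=J_{ij}-cX^*$, $Z_{i'|i}=-\Lambda^*/N$ and $Z_{i|i'}=-\Lambda^*/N-cX^*$ define $z^*$.

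Let $\Delta$ denote differences between the two states. Put $Y_{i|j}=Z_{i|j}+2cX_i$ for $j\in\Ni\cup\{i'\}$, and $Y_{i'|i}=Z_{i'|i}$. By \eqref{eq:a}, $\ip{\sum_j\Delta Z_{i|j}}{\Delta X_i}=-c\delta_i\|\Delta X_i\|^2$, so the map $Z\mapsto Y$ is an isometry. On network edges the new state is a signed permutation of $Y$. On the dummy edge it is $(-2\Lambda_i-Y_{i|i'},\,-2\Lambda_i-Y_{i'|i})$, which changes the squared distance by
\[
8\|\Delta\Lambda_i\|^2+4\ip{\Delta\Lambda_i}{\Delta\sigma_i}=4c\ip{\Delta\Lambda_i}{\Delta U_i}.
\]
Now use \eqref{eq:cone}.
\end{proof}
In particular $T$ is nonexpansive, and along every orbit
\begin{equation}
\sum_{k\geq0}\sum_{i\in\V}\Big(\frac1N\ip{U_i^{(k)}}{\Lambda^*}+\ip{X^*}{\Lambda_i^{(k)}}\Big)\leq\frac1{4c}\|z^{(0)}-z^*\|^2.
\label{eq:sum}
\end{equation}

\section{Limit orbits of the GPDMM iteration}
\label{sec:limit}

By \eqref{eq:sum}, $U_i^{(k)}$ becomes complementary to $\Lambda^*$. What is missing is feasibility, since no step of the algorithm imposes the affine constraints on $U_i^{(k)}$. We therefore introduce the two-step mean and its residual,
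\[
\bar U_i^{(k)}=\tfrac12\big(U_i^{(k)}+U_i^{(k-1)}\big),\qquad R_i^{(k)}=\Pi\bar U_i^{(k)}-H_0,
\]
and eliminate the auxiliary variables.

\begin{lemma}
\label{lem:wave}
Every solution of the linear relations \eqref{eq:it} satisfies, for $k\geq1$ (for all $k$ if it is two-sided),
\begin{equation}
X_i^{(k)}=\bar U_i^{(k)}-\frac1c\big(\Lambda_i^{(k)}-\Lambda_i^{(k-1)}\big),\qquad\Box X=\bar U-R.
\label{eq:wave}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:d}, $Z_{i|i'}^{(k)}+Z_{i'|i}^{(k)}=-cU_i^{(k-1)}-2\Lambda_i^{(k-1)}$. Inserting this in \eqref{eq:c} gives the first identity. Two steps of \eqref{eq:b}, and two steps of \eqref{eq:c}--\eqref{eq:d}, give
\begin{equation}
Z_{i|j}^{(k+1)}-Z_{i|j}^{(k-1)}=2c\big(X_i^{(k-1)}-X_j^{(k)}\big),\qquad
Z_{i|i'}^{(k+1)}-Z_{i|i'}^{(k-1)}=2c\big(X_i^{(k-1)}-\bar U_i^{(k)}\big).
\label{eq:two}
\end{equation}
Subtracting \eqref{eq:a} at time $k-1$ from \eqref{eq:a} at time $k+1$ now yields $\Box X-\bar U\in\cL$. Hence $\Box X-\bar U=\Pi(\Box X-\bar U)=H_0-\Pi\bar U$.
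\end{proof}

Thus the dummy node acts as one more neighbour, which holds $\bar U_i$. We call a two-sided solution of \eqref{eq:it} \emph{flat} if $U\in S(E)$ and $\Lambda\in S(F)$. This definition does not require \eqref{eq:cone}.

\begin{lemma}
\label{lem:flat}
Every limit orbit of $T$ is flat.
\end{lemma}
\begin{proof}
Along a subsequence, the running means of all variables on the limit orbit converge. The limits, marked by tildes, satisfy \eqref{eq:it} without time indices. By \eqref{eq:b}, all $\tilde X_i$ equal one matrix $\tilde X$, and $\tilde Z_{i|j}+\tilde Z_{j|i}=-2c\tilde X$. By \eqref{eq:c} and \eqref{eq:d}, $\tilde U_i=\tilde X$ and $\tilde Z_{i|i'}=-\tilde\Lambda_i-c\tilde X$. Summing \eqref{eq:a} over $i$ gives $C-\sum_i\tilde\Lambda_i\in\cL$. So $\tilde X$ is primal feasible and $\sum_i\tilde\Lambda_i$ is dual feasible, and both are optimal by \eqref{eq:sum}. Their ranges therefore lie in $E$ and $F$. Apply Lemma~\ref{lem:orbit} to
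\[
\phi=\sum_{i\in\V}\big(\ip{I-P_E}{U_i}+\ip{I-P_F}{\Lambda_i}\big).\qedhere
\]
\end{proof}

This is where curvature enters. A matrix in $S(E)\oplus S(F)$ has a vanishing off-diagonal block and commutes with $P_E$. For the nonnegative orthant there is no such block. We next show that the residual inherits this restriction.

\begin{definition}[Critical constraint]
A nonzero $\Gamma\in\cL$ is a critical constraint if $\Gamma\in S(E)\oplus S(F)$ and $\Pi\cP\Gamma=p\Gamma$ for some $p\in(0,1)$.
\end{definition}
In other words, $\Gamma$ is a principal vector of $\cL$ relative to $S(E)$, for an angle strictly between $0$ and $\pi/2$, that is in addition block diagonal.

\begin{proposition}
\label{prop:struct}
Every flat solution satisfies
\begin{equation}
R\in S(E)\oplus S(F),\qquad\Box\bar U=\bar U-\cP R.
\label{eq:flat}
\end{equation}
Moreover, $R=\sum_a\rho_a\Gamma_a$ for a possibly empty orthonormal family of critical constraints $\Gamma_a$, with parameters $p_a$, and
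\begin{equation}
\bar U=X^*+A+\sum_a\frac{\rho_a}{p_a}\cP\Gamma_a,\qquad X=\bar U+B-\sum_a\frac{\rho_a}{1-p_a}\cQ\Gamma_a.
\label{eq:modes}
\end{equation}
Here the arrays $A$ and $B$ take values in $S(E)\cap\cL^\perp$ and $S(F)\cap\cL^\perp$, respectively, and $\Box A=A$, $\Box B=0$, $\Box\rho_a=(1-p_a)\rho_a$.
\end{proposition}
\begin{proof}
By \eqref{eq:wave}, $X-\bar U\in S(F)$ and
\[
R=(\bar U-\Box\bar U)-\Box(X-\bar U).
\]
The first term lies in $S(E)$ and the second in $S(F)$. This proves \eqref{eq:flat} and $\Box(X-\bar U)=-\cQ R$. Applying $\Pi$ to \eqref{eq:flat} gives
\begin{equation}
\Pi\cP R=R-\Box R.
\label{eq:inv}
\end{equation}
The span of all $R_i^{(k)}$ is thus invariant under $\Pi\cP$, which is self-adjoint on $\cL$. Choose an orthonormal basis $(\Gamma_a)$ of this span consisting of eigenvectors. The eigenvalues are $p_a=\|\cP\Gamma_a\|^2\in[0,1]$.

If $p_a=0$, then $\Gamma_a\perp S(E)$ and $\ip{R}{\Gamma_a}=\ip{\bar U-X^*}{\Gamma_a}=0$. If $p_a=1$, then $\Gamma_a\in S(E)$ and $\ip{R}{\Gamma_a}=\ip{\bar U-X}{\Gamma_a}=0$. Both are impossible for a nonzero element of the span, so every $\Gamma_a$ is critical.

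Equation \eqref{eq:inv} now reads $\Box\rho_a=(1-p_a)\rho_a$. Define $A$ and $B$ by \eqref{eq:modes}. Then $\Pi A=R-R=0$ and, since $\Pi\cQ\Gamma_a=(1-p_a)\Gamma_a$, also $\Pi B=0$. The equations for $\Box A$ and $\Box B$ follow by substitution.
\end{proof}

Each of the three kinds of oscillation occurs. For $\tau\in[0,1]$, consider
\begin{equation}
(\forall i\in\V)\quad\sum_{j\in\Ni}v_j+\tau v_i=\delta_iv_i\cos\theta.
\label{eq:eig}
\end{equation}
After division by $\delta_i$, this is an eigenvalue problem for a matrix that is similar to a symmetric one, differs from the identity, and has spectrum in $(-1,1]$ by Gershgorin's theorem. Hence it has a solution with $v\in\R^N\setminus\{0\}$ and $\theta\in(0,\pi)$.

\begin{lemma}
\label{lem:real}
Let $A\in S(E)$ and $B\in S(F)$ be matrices with $\Pi(A+B)=0$ and $\tau(A+B)-A\in\cL$, and let $(v,\theta)$ solve \eqref{eq:eig} with $\theta\in(0,\pi)$. For small $\eta>0$, $T$ has an orbit with
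\[
X_i^{(k)}=X^*+\eta v_i\cos(k\theta)(A+B),\qquad\bar U_i^{(k)}=X^*+\eta v_i\cos(k\theta)A.
\]
\end{lemma}
\begin{proof}
Let $\omega=e^{\mathrm{i}\theta}$ and define the amplitudes
\begin{gather*}
x_i=v_i(A+B),\qquad u_i=\frac{2\omega v_i}{\omega+1}A,\qquad\lambda_i=-\frac{c\omega v_i}{\omega-1}B,\\
\zeta_{i|j}=\frac{2c(x_i-\omega x_j)}{\omega^2-1},\qquad\zeta_{i'|i}=-\frac{2\lambda_i}{\omega+1},\qquad\zeta_{i|i'}=\frac{\zeta_{i'|i}-cu_i}{\omega}.
\end{gather*}
To the value of each variable $X,U,\Lambda,Z$ at $z^*$, add the real part of $\eta\omega^k$ times its amplitude. Substitution verifies \eqref{eq:b}--\eqref{eq:d}. By \eqref{eq:two} and \eqref{eq:eig},
\[
(\omega-\omega^{-1})\Big(\sum_{j\in\Ni\cup\{i'\}}\zeta_{i|j}+c\delta_ix_i\Big)=2cv_i\big(\tau(A+B)-A\big)\in\cL+\mathrm{i}\cL,
\]
which gives \eqref{eq:a}. Since $X^*$ is positive definite on $E$ and $\Lambda^*$ is positive definite on $F$, \eqref{eq:cone} holds for small $\eta$.
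\end{proof}

\section{Convergence without averaging}
\label{sec:conv}

We first obtain criteria that depend neither on the network, nor on $c$, nor on how $C$ is divided among the nodes.

\begin{proposition}
\label{prop:crit}
\begin{enumerate}
\item[(i)] We have $\dist(\bar U_i^{(k)},\cX)\to0$ for all $i$ and all $z^{(0)}$ if and only if there is no critical constraint.
\item[(ii)] The sequence $(X_i^{(k)})$ converges for all $i$ and all $z^{(0)}$ if and only if there is no critical constraint and $S(E)\cap\cL^\perp=S(F)\cap\cL^\perp=\{0\}$.
\end{enumerate}
If either condition fails, the corresponding convergence fails on a nonempty open set of initialisations.
\end{proposition}
\begin{proof}
For sufficiency it is enough, by Lemma~\ref{lem:orbit}, to consider a limit orbit, which is flat. Without critical constraints, Proposition~\ref{prop:struct} gives $R=0$ and thus $\bar U\in\cX$. Under the conditions of (ii), \eqref{eq:modes} gives $X=X^*$.

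For necessity, apply Lemma~\ref{lem:real}. Given a critical constraint, take $A=\cP\Gamma/p$, $B=-\cQ\Gamma/(1-p)$ and $\tau=1-p$. Then $\Pi(A+B)=0$ and $\tau(A+B)-A=-\Gamma$. On the resulting orbit both $X$ and $R_i^{(k)}=\eta v_i\cos(k\theta)\Gamma$ oscillate. Given a nonzero $A\in S(E)\cap\cL^\perp$, take $B=0$ and $\tau=1$. Given a nonzero $B\in S(F)\cap\cL^\perp$, take $A=0$ and $\tau=0$. Since $T$ is nonexpansive, an orbit that starts close to one of these orbits stays close to it forever, so it oscillates too.
\end{proof}

\subsection{Generic semidefinite programs}

The two parts of Proposition~\ref{prop:crit} behave very differently on typical data. Generic uniqueness and strict complementarity are due to Alizadeh, Haeberly and Overton \cite{ali:97}. The new point below is the absence of critical constraints.

\begin{proposition}
\label{prop:generic}
Let $1\leq m<\nu$. For Lebesgue-almost every $(H_1,\ldots,H_m,b,C)$ for which \eqref{eq:kkt} is solvable, the primal solution is unique, strict complementarity holds, and there is no critical constraint. For such data, every connected network, every splitting $C=\sum_iC_i$, every $c>0$ and every $z^{(0)}$,
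\[
(\forall i\in\V)\quad\tfrac12\big(U_i^{(k)}+U_i^{(k-1)}\big)\to X^*.
\]
If moreover $m\leq n^2/8$, the primal iterates fail to converge for a nonempty open set of $z^{(0)}$.
\end{proposition}
\begin{proof}
Write $H=(H_1,\ldots,H_m)$. For $\sigma\in S^n$ and $y\in\R^m$, let
\[
\Phi(H,\sigma,y)=\Big(H,\ \big(\ip{H_\ell}{\sigma_+}\big)_{\ell=1}^m,\ \sigma_-+\sum_{\ell=1}^m y_\ell H_\ell\Big).
\]
Every primal-dual solution $(X,\Lambda)$ for $(H,b,C)$ gives a preimage of these data with $\sigma=X-\Lambda$. The map $\Phi$ is locally Lipschitz between spaces of equal dimension, so it maps null sets to null sets.

Let $\mathcal{B}$ be the set of $(H,\sigma,y)$ such that the $H_\ell$ are linearly dependent, or $\sigma$ is singular, or $\cL$ contains a critical constraint relative to $E=\ran\sigma_+$ and $F=\ran\sigma_-$. This set is semialgebraic. We claim that it is null. By Fubini's theorem we may fix a nonsingular $\sigma$ and vary only linearly independent $H$. Let $r=\dim E$. If $r\in\{0,n\}$ there is no critical constraint, so assume $0<r<n$.

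The line spanned by a critical constraint $\Gamma$ lies in $S(E)\oplus S(F)$, and so it ranges over a set of dimension $\nu-r(n-r)-1$. This line determines $p=\|\cP\Gamma\|^2/\|\Gamma\|^2$ and the line spanned by $\Gamma'=\cP\Gamma-p\Gamma$, which is nonzero and orthogonal to $\Gamma$. Criticality means that $\Gamma\in\cL$ and $\Gamma'\perp\cL$. The $m$-dimensional subspaces with these two properties form a Grassmannian of dimension $(m-1)(\nu-m-1)$. Hence the subspaces $\cL$ that contain a critical constraint form a semialgebraic set of dimension at most
\begin{equation}
\nu-r(n-r)-1+(m-1)(\nu-m-1)=m(\nu-m)-r(n-r).
\label{eq:count}
\end{equation}
The bases of a given $\cL$ form a set of dimension $m^2$. The corresponding $H$ thus form a set of dimension at most $m\nu-r(n-r)<m\nu$, which proves the claim.

For data outside the null set $\Phi(\mathcal{B})$ there is no critical constraint, and $X-\Lambda$ is nonsingular for every primal-dual solution. If there were a nonzero $A\in S(E)\cap\cL^\perp$, then $X^*+tA$ would be a solution of smaller rank for a suitable $t$, a contradiction. So $\cX=\{X^*\}$, and Proposition~\ref{prop:crit}(i) gives the convergence. Finally, one of $S(E)$ and $S(F)$ has dimension at least $n(n+2)/8$. If $m\leq n^2/8$, it meets $\cL^\perp$ nontrivially and Proposition~\ref{prop:crit}(ii) applies.
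\end{proof}

\begin{remark}
The deficit $r(n-r)$ in \eqref{eq:count} is the size of the off-diagonal block, and the result has no analogue for linear programs. Let all data be diagonal, with $1\leq m<n$. By strict complementarity for linear programs, $E$ and $F$ are complementary coordinate subspaces, so $\cL\subseteq S(E)\oplus S(F)$. A critical constraint then exists unless $\cL$ is invariant under $\cP$. For almost all solvable diagonal data, $E$ and $F$ are nonzero and $\cL$ is invariant under no nontrivial coordinate projection. Hence $\bar U$ fails to become feasible for some initialisations, which can be chosen diagonal.
\end{remark}

\begin{remark}
No fixed finite moving average of the primal iterates can replace $\bar U$. If $S(F)\cap\cL^\perp\neq\{0\}$, Lemma~\ref{lem:real} produces the frequency $\arccos(1-1/N)$ on the complete graph with $N$ nodes, and a nonzero finite filter cancels only finitely many frequencies.
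\end{remark}

\subsection{Classical Peaceman-Rachford splitting}

The phenomenon does not depend on the lifting. Let $P_{\rm aff}Y=Y-\Pi Y+H_0$, and absorb the step size into $C$. Peaceman-Rachford splitting of the centralised SDP reads
\begin{equation}
U^{(k)}=\sigma^{(k)}_+,\quad\Lambda^{(k)}=\sigma^{(k)}_-,\quad\sigma^{(k+1)}=2P_{\rm aff}\big(U^{(k)}+\Lambda^{(k)}-C\big)-U^{(k)}-\Lambda^{(k)}.
\label{eq:pr}
\end{equation}

\begin{proposition}
\label{prop:pr}
If there is no critical constraint, then $\dist(\frac12(U^{(k)}+U^{(k-1)}),\cX)\to0$ for every $\sigma^{(0)}$. In particular, this mean converges to $X^*$ for the data of Proposition~\ref{prop:generic}.
\end{proposition}
\begin{proof}
The point $X^*-\Lambda^*$ is fixed. Since $\sigma^{(k+1)}$ is the image of $U^{(k)}+\Lambda^{(k)}$ under an affine isometry, \eqref{eq:energy} holds with one summand and $c=1$. Limits of running means satisfy $\tilde U=P_{\rm aff}(\tilde U+\tilde\Lambda-C)$, so they are primal and dual feasible. As in Lemma~\ref{lem:flat}, they are optimal, and $U^{(k)}\in S(E)$ and $\Lambda^{(k)}\in S(F)$ on a limit orbit.

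On this orbit put $u_k=U^{(k)}-X^*$, $l_k=\Lambda^{(k)}-\Lambda^*$ and $g_k=\Pi(u_k+l_k)$. Then \eqref{eq:pr} becomes $u_{k+1}-l_{k+1}=u_k+l_k-2g_k$. Hence $g_k\in S(E)\oplus S(F)$, and applying $\cP$ and $\Pi$ gives $2\cP g_k=u_k-u_{k+1}$ and $2\Pi u_k=g_k-g_{k-1}$. Therefore
\[
4\Pi\cP g_k=2g_k-g_{k-1}-g_{k+1}.
\]
The span of the $g_k$ is invariant under $\Pi\cP$, and by hypothesis the only eigenvalues on it are $0$ and $1$. In an eigenbasis, each coordinate of $g_k$ is a bounded solution of $\gamma_{k+1}+\gamma_{k-1}=\pm2\gamma_k$, and so has period two. Thus $2\Pi(u_k+u_{k-1})=g_k-g_{k-2}=0$, and the two-step mean lies in $\cX$.
\end{proof}

\section{Rate of convergence}
\label{sec:rate}

We return to GPDMM and assume strict complementarity. As in \cite{kan:26}, the off-diagonal block controls the error. Here, however, it controls the distance to a family of oscillating orbits rather than to the fixed points. Let
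\[
\epsilon_k=\sum_{i\in\V}\big(\tra\cQ U_i^{(k)}+\tra\cP\Lambda_i^{(k)}\big),
\]
and let $K$ denote constants independent of $k$. For $U\succeq0$, the $2\times2$ principal minors in a basis adapted to $E\oplus F$ give the standard bound $\|U-\cP U\|^2\leq2\tra U\,\tra\cQ U$. Since orbits are bounded,
\begin{equation}
\|U_i^{(k)}-\cP U_i^{(k)}\|+\|\Lambda_i^{(k)}-\cQ\Lambda_i^{(k)}\|\leq K\sqrt{\epsilon_k}.
\label{eq:off}
\end{equation}

\begin{proposition}
\label{prop:rate}
Assume strict complementarity. Then $(\epsilon_k)$ is summable for every $z^{(0)}$, and it decays geometrically for all $z^{(0)}$ in a neighbourhood of $z^*$. If in addition $\cX=\{X^*\}$ and there is no critical constraint, the same two statements hold for $\|\bar U_i^{(k)}-X^*\|^2$.
\end{proposition}
\begin{proof}
Summability of $(\epsilon_k)$ follows from \eqref{eq:sum}. Let $T_0$ be the affine map defined by \eqref{eq:it} with $\Lambda_i^0=-\frac12\cQ\sigma_i$ and $U_i^0=(\sigma_i-\cQ\sigma_i)/c$ in place of \eqref{eq:cone}. It fixes $z^*$, and it is an isometry by the proof of Lemma~\ref{lem:energy}, because $\ip{\Delta\Lambda_i^0}{\Delta U_i^0}=0$. Let $O(z)=(P_E\sigma_i(z)P_F)_{i\in\V}$, an affine map that vanishes at $z^*$. By \eqref{eq:c} and \eqref{eq:off},
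\begin{equation}
\|U_i^0(z^{(k)})-U_i^{(k)}\|+\|T_0z^{(k)}-z^{(k+1)}\|+\|O(z^{(k)})\|\leq K\sqrt{\epsilon_k}.
\label{eq:close}
\end{equation}

Let $h$ be the dimension of the state space and $\cZ=\{z\,|\,O(T_0^jz)=0,\ 0\leq j<h\}$, an affine subspace through $z^*$. By the Cayley-Hamilton theorem and the invertibility of $T_0$, we have $O(T_0^jz)=0$ for all $j\in\mathbb{Z}$ and $z\in\cZ$. So $\cZ$ is invariant under $T_0$, and the $T_0$-orbits in $\cZ$ are flat solutions. A linear map is bounded below on the orthogonal complement of its kernel. Together with \eqref{eq:close}, this gives
\begin{equation}
\dist(z^{(k)},\cZ)^2\leq K\sum_{j=0}^{h-1}\|O(T_0^jz^{(k)})\|^2\leq K\sum_{j=0}^{h-1}\epsilon_{k+j}.
\label{eq:obs}
\end{equation}

Choose a closed ball around $z^*$ so small that $U_i^0\succeq X^*/2$ and $\Lambda_i^0\succeq\Lambda^*/(2N)$ on its intersection with $\cZ$. This intersection is invariant under $T_0$, and $T=T_0$ on it. If $z^{(0)}$ lies in the ball, then so do $z^{(k)}$ and its projection onto $\cZ$. Applying \eqref{eq:energy} $h$ times to these two points gives, for some $\kappa>0$,
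\[
\dist(z^{(k+h)},\cZ)^2\leq\dist(z^{(k)},\cZ)^2-\kappa\sum_{j=0}^{h-1}\epsilon_{k+j}.
\]
With \eqref{eq:obs}, this shows that the distance, and hence $\epsilon_k$, decays geometrically.

Under the additional hypotheses, Proposition~\ref{prop:struct} gives $U_i^0(w)+U_i^0(T_0w)=2X^*$ for all $w\in\cZ$. Take for $w$ the projection of $z^{(k-1)}$ onto $\cZ$. By \eqref{eq:close} and \eqref{eq:obs}, $\|\bar U_i^{(k)}-X^*\|^2\leq K\sum_{j=-1}^{h}\epsilon_{k+j}$, which completes the proof.
\end{proof}
The neighbourhood contains the orbits of Lemma~\ref{lem:real} for small $\eta$. On those that oscillate, the error of the running mean of the primal iterates is not $o(1/k)$.

\section{Application to max-cut problems}
\label{sec:maxcut}

In the max-cut relaxation of \cite{heu:24} we have $n=N$ and $C=-W$, where $W$ is the weighted Laplacian of $G$. The space $\cL$ consists of the diagonal matrices and $H_0=I$. Both the primal and the dual problem are strictly feasible, so \eqref{eq:kkt} is solvable.

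\subsection{Oscillation of the primal variables}

\begin{proposition}
\label{prop:fail}
For every $c>0$, the primal iterates for max-cut fail to converge on a nonempty open set of initialisations in each of the following cases:
\begin{enumerate}
\item[(i)] two vertices at distance at least three are each incident to an edge of nonzero weight;
\item[(ii)] strict complementarity holds, and $n=5$ or $n\geq7$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The matrix $\Lambda^*$ agrees with $-W$ off the diagonal. Its columns $s,t\in F$ at the two vertices are therefore nonzero and have disjoint supports. So $st^T+ts^T$ is a nonzero element of $S(F)\cap\cL^\perp$. (ii) One of $E$ and $F$ has dimension $q\geq\lceil n/2\rceil$, and $q(q+1)/2>n=\dim\cL$. In both cases Proposition~\ref{prop:crit}(ii) applies.
\end{proof}

The constraints of max-cut are not generic, and critical constraints do occur. For instance, if $X^*$ has rank one and strict complementarity holds, then $\Gamma=I$ is critical with $p=1/n$. In that case $\bar U$ can oscillate as well.

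\begin{example}
Take a single edge of weight one, $c=1$, $z^{(0)}=0$, and off-diagonal entries $\frac12$ in both $C_i$. Then $E$ is spanned by $(1,-1)^T$ and $F$ by $(1,1)^T$. Both nodes carry the same variables, and these are combinations of $P_E$ and $P_F$. The first step gives $Z_{i|j}^{(1)}=Z_{i|i'}^{(1)}=-\frac52P_E-\frac32P_F$ and $Z_{i'|i}^{(1)}=0$. As long as $\sigma_i$ is positive on $E$ and negative on $F$, the recursion is affine. With $\theta=\arccos\frac34$ and $\varphi_k=(k-\frac32)\theta$, its solution for $k\geq1$ is
\[
U_i^{(k)}=\Big(2+\frac67(-1)^k+\frac{2\sqrt2}{7}\sin\varphi_k\Big)P_E,\qquad\Lambda_i^{(k)}=\Big(1-\sqrt{\tfrac27}\cos\varphi_k\Big)P_F.
\]
Both coefficients stay positive, so this is the GPDMM orbit. Its primal variables satisfy $(X_i^{(k)})_{12}=-1-\sin((k-2)\theta)/\sqrt7$ and do not converge.
\end{example}

\subsection{Recovery of an optimal solution}

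In the example, $U_i^{(k)}$ is wrong only by a scalar factor. We now show that a diagonal scaling removes the error in every instance. The proof covers arbitrary costs and networks, and also constraints that fix the diagonal blocks of $X$ to be identity matrices, as in the relaxation of orthogonal synchronisation. Define
\[
M_i^{(k)}=\frac14\sum_{l=0}^3U_i^{(k-l)},\qquad D_i^{(k)}=\Pi M_i^{(k)},\qquad\hat X_i^{(k)}=\big(D_i^{(k)}\big)^{-1/2}M_i^{(k)}\big(D_i^{(k)}\big)^{-1/2}.
\]

\begin{proposition}
\label{prop:maxcut}
Let $\cL$ consist of all symmetric matrices that are block diagonal for a given partition of $\{1,\ldots,n\}$, and let $H_0=I$. For all costs $C_i$, every connected network, every $c>0$, every $z^{(0)}$ and every $i\in\V$,
\[
\liminf_{k\to\infty}\lambda_{\min}\big(D_i^{(k)}\big)\geq\frac1{n\delta_i}.
\]
Hence $\hat X_i^{(k)}$ is defined and feasible for large $k$, and $\dist(\hat X_i^{(k)},\cX)\to0$. Under strict complementarity, the gaps $\ip{C}{\hat X_i^{(k)}-X^*}$ are summable, and they decay geometrically if $z^{(0)}$ is near $z^*$.
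\end{proposition}
\begin{proof}
Strict feasibility again gives \eqref{eq:kkt}. The map $\Pi$ deletes the off-diagonal blocks. It preserves positive semidefiniteness, and $\Pi(DYD')=D(\Pi Y)D'$ for block diagonal $D,D'$. In particular $\hat X_i^{(k)}$ is feasible whenever it is defined.

Consider first a limit orbit. By \eqref{eq:flat}, $R$ commutes with $P_E$. Hence $\cP R=RP_E$, and $R$ also commutes with $\Pi P_E$. Note that $M_i^{(k)}=\frac12(\bar U_i^{(k)}+\bar U_i^{(k-2)})$. Applying $\Pi$ to $\Box\bar U=\bar U-RP_E$ at time $k-1$ therefore gives
\[
\delta_iD_i^{(k)}=\sum_{j\in\Ni}\Pi\bar U_j^{(k-1)}+\big(I+R_i^{(k-1)}\big)(I-\Pi P_E)+\Pi P_E.
\]
The sum is positive semidefinite. So is the middle term, since its factors $\Pi\bar U_i^{(k-1)}$ and $\Pi(I-P_E)$ are positive semidefinite and commute. From $\tra X^*=n$ we get $X^*\preceq nP_E$ and thus $\Pi P_E\succeq I/n$. This proves $D_i^{(k)}\succeq I/(n\delta_i)$.

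Moreover, $D_i^{(k)}=I+\frac12(R_i^{(k)}+R_i^{(k-2)})$ commutes with $P_E$, so its inverse square root maps $E$ to itself. Hence $\hat X_i^{(k)}\in S(E)$, that is, $\hat X_i^{(k)}\in\cX$. The normalisation is uniformly continuous on bounded sets where $D\succeq I/(2n\delta_i)$, so Lemma~\ref{lem:orbit} transfers both conclusions, in the limit, to the given orbit.

Now assume strict complementarity, take $k$ large on the given orbit, and drop the indices. With $[\cdot\,,\cdot]$ the commutator,
\[
\ip{C}{\hat X-X^*}=\ip{\Lambda^*}{\hat X}\leq K\|P_FD^{-1/2}M^{1/2}\|^2\leq K\big(\tra\cQ M+\|[P_F,D^{-1/2}]\|^2\big).
\]
Comparing entries in an eigenbasis of $D$ gives $\|[P_F,D^{-1/2}]\|\leq K\|[P_F,D]\|$, because $t^{-1/2}$ is Lipschitz for $t\geq1/(2n\delta_i)$. By \eqref{eq:wave}, $D-I$ is a fixed linear combination of the matrices $U_j^{(l)}$ and $\Lambda_j^{(l)}$ with $k-4\leq l\leq k+1$. By \eqref{eq:off}, the gap is thus at most $K\sum_{l=k-4}^{k+1}\epsilon_l$, and Proposition~\ref{prop:rate} completes the proof.
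\end{proof}

\begin{remark}
For randomised rounding the scaling can be omitted. If $D$ is positive and diagonal, then $\xi\sim\mathcal{N}(0,M)$ and $D^{-1/2}\xi\sim\mathcal{N}(0,\hat X)$ have the same signs. For nonnegative weights, the expected weight of the cut given by these signs is at least $0.878$ times the relaxed objective value of $\hat X$ \cite{goe:95}. Rounding $M_i^{(k)}$ at any single node therefore attains the Goemans-Williamson guarantee in the limit, even when neither $X_i^{(k)}$ nor $M_i^{(k)}$ converges.
\end{remark}

\section{Conclusions}
\label{sec:concl}

We determined the limit orbits of synchronous, non-averaged GPDMM on the semidefinite program \eqref{eq:sdp}. The primal variables can oscillate, but the curvature of the cone forces the constraint residual of the two-step mean to commute, in the limit, with the projection onto the optimal range. For almost all data this makes the residual vanish. For max-cut it reduces the error to a diagonal scaling that each node can undo locally. Our analysis assumes that all nodes share the affine constraints, and the geometric rate is proved only locally. Node-dependent constraints and global last-iterate rates remain open.

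\begin{thebibliography}{99}
\bibitem{zha:18} G. Zhang and R. Heusdens, ``Distributed optimization using the primal-dual method of multipliers,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 4, 2018.
\bibitem{she:19} T. W. Sherson, R. Heusdens and W. B. Kleijn, ``Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol. 5, 2019.
\bibitem{heu:23} R. Heusdens and G. Zhang, ``Distributed optimisation with linear equality and inequality constraints using PDMM,'' arXiv:2309.12897, 2023.
\bibitem{heu:24} R. Heusdens and G. Zhang, ``Distributed nonlinear conic optimisation with partially separable structure,'' arXiv:2405.09490, 2024.
\bibitem{lio:79} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol. 16, 1979.
\bibitem{com:24} P. L. Combettes, ``The geometry of monotone operator splitting methods,'' \emph{Acta Numerica}, vol. 33, 2024, arXiv:2310.08443.
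\bibitem{dav:16} D. Davis and W. Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{kan:26} S. Kang, X. Jiang and H. Yang, ``Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity,'' \emph{Math. Program.}, 2026, arXiv:2503.20142.
\bibitem{din:26} L. Ding, H. Lu and J. Yang, ``On the local linear convergence of operator splitting methods for conic programming,'' arXiv:2608.16054, 2026.
\bibitem{bau:14} H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan and X. Wang, ``The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle,'' \emph{J. Approx. Theory}, vol. 185, 2014.
\bibitem{poo:20} C. Poon and J. Liang, ``Geometry of first-order methods and adaptive acceleration,'' arXiv:2003.03910, 2020.
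\bibitem{daf:73} C. M. Dafermos and M. Slemrod, ``Asymptotic behavior of nonlinear contraction semigroups,'' \emph{J. Funct. Anal.}, vol. 13, 1973.
\bibitem{ali:97} F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, ``Complementarity and nondegeneracy in semidefinite programming,'' \emph{Math. Program.}, vol. 77, 1997.
\bibitem{goe:95} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol. 42, 1995.
\end{thebibliography}

\end{document}
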